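# Expansion of solutions of variational inequalities with infinitely many active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** : Bonnans and Sulem proved that the pseudopower expansion of a strongly regular solution is a Taylor expansion when the constraints are linear equalities and finitely many independent linear inequalities. We study what remains of this result with infinitely many inequalities. Let $K$ be a closed convex subset of a Hilbert space. Assume that at some point the active inequality constraints have infinite rank, and that the normal cone there is generated by a sequence (through convergent series) or by a compact set. Then the projection onto $K$ of some ray has no first order expansion with remainder $o(\varepsilon^\gamma)$, where $\gamma=(1+\sqrt5)/2$. This exponent is sharp: we construct such a set on which every strongly regular solution of a smooth variational inequality has a first order expansion with remainder $O(\varepsilon^\gamma)$. For a polyhedric set with a point of infinite rank, no prescribed rate better than $o(\varepsilon)$ holds for all rays. Finally, at a strongly regular solution in any Banach space, the first two pseudopower coefficients are independent of small $\varepsilon$ for all perturbations iff the graph of the normal cone mapping is locally that of a set defined by linear equalities and finitely many linear inequalities.

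**Key Words** : variational inequalities, sensitivity analysis, strong regularity, pseudopower expansion, metric projection, polyhedric sets, Baire category.

## 1 Introduction

The question studied here already appears for the nearest point problem

$$\min \tfrac12\|z-a-\varepsilon b\|^2\ ;\ z\in K, \tag{1.1}$$

where $K$ is a nonempty closed convex subset of a real Hilbert space. Its solution is the projection $\Pi_K(a+\varepsilon b)$. Its optimality system is a special case of

$$F(z,\varepsilon)+N_K(z)\ni 0, \tag{1.2}$$

where now $K$ lies in a Banach space $Z$, the mapping $F:Z\times\mathbb R^+\to Z'$ is $C^\infty$, and $N_K(z)$ is the normal cone.

Let $z^0$ solve (1.2) for $\varepsilon=0$, and put $A:=F'_z(z^0,0)$. Following Robinson [16], $z^0$ is called *strongly regular* (SR) if

$$F(z^0,0)+A(z-z^0)+N_K(z)\ni\delta$$

has, for small $\delta$, a unique solution $S(\delta)$ near $z^0$, and $S$ is Lipschitz. This always holds for (1.1). Under SR, Bonnans and Sulem [4] expand the perturbed solution as

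$$z^\varepsilon=z^0+\varepsilon z^1(\varepsilon)+\dots+\varepsilon^kz^k(\varepsilon)+O(\varepsilon^{k+1}).$$

The coefficients of this *pseudopower expansion* are bounded. They are defined by

$$z^0+\varepsilon z^1(\varepsilon)+\dots+\varepsilon^kz^k(\varepsilon)=S(-\varepsilon\psi^1-\dots-\varepsilon^k\psi^k), \tag{1.3}$$

where $\psi^j+Az^j$ is the coefficient of $\varepsilon^j$ in the formal expansion of $F(z^\varepsilon,\varepsilon)$, so that $\psi^j$ depends only on $z^0,\dots,z^{j-1}$. If $K$ is given by linear equalities and finitely many linear inequalities satisfying a surjectivity condition, each coefficient is constant for small $\varepsilon$ ([4], Theorem 3.2). In particular $z^\varepsilon=z^0+\varepsilon z^1+O(\varepsilon^2)$.

For more general sets, much is known about expansions with remainder $o(\varepsilon)$. They hold for projections onto polyhedric sets (Mignot [13], Haraux [9], see also Wachsmuth [19]) and, in finite dimension, onto second order regular sets (Bonnans, Cominetti and Shapiro [2]). They are linked to second order epi-derivatives (Noll [14], Christof and Wachsmuth [5]), and may fail in the plane (Shapiro [18]). In the converse direction, Fitzpatrick and Phelps [7] and Salas [17] deduce smoothness of a set from Fréchet smoothness of its projection. For particular sets, such as the nonnegative cone of $\ell^2$, it is easy to see that the term $o(\varepsilon)$ has no rate. We know of no earlier bound on the remainder that covers general families of infinitely many constraints.

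The paper has two objectives. The first is to find such a bound, in Hilbert spaces. One might expect that infinitely many active constraints always destroy every rate. This is false. For countably or compactly generated normal cones of infinite rank, the best exponent that can hold in all problems (1.1) is the golden ratio

$$\gamma:=\frac{1+\sqrt5}{2}.$$

The reason is a conflict between two requirements. When the multiplier is zero, a small remainder forces $K$ to stay close to its tangent cone. When the multiplier is not zero, $K$ must bend away from this cone in order to damp the irregular response of the constraints. The bound is proved in section 2, and section 3 gives a set that attains it.

The second objective is to delimit the polyhedral theory. In section 4 we show that polyhedric sets of infinite rank admit no rate at all. We then prove a converse of Theorem 3.2 of [4] at a single SR solution, in any Banach space and without monotonicity of $F$.

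The use of Baire category to exclude rates is classical for linear operators (see Deutsch and Hundal [6]). Here it is applied to the set of tangent directions of a normal cone. We also rely on results on convex bodies due to Klee [10], Lindenstrauss and Phelps [12], and Fonf [8].

## 2 A lower bound on the remainder of first order expansions

For a closed convex set $C$ and $y\in C$, let $R_C(y):=\mathbb R^+(C-y)$ be the radial cone and $T_C(y)$ its closure. Thus $b\in T_C(y)$ iff $\operatorname{dist}(y+\varepsilon b,C)=o(\varepsilon)$. By $\operatorname{ri}C$ we mean the interior of $C$ in its *closed* affine hull. An exposed face of $C$ is the set, assumed nonempty, where a continuous linear form attains its maximum on $C$. The polar of a cone $Q$ is $Q^-$.

In this section $K$ lies in a Hilbert space $H$.

**Definition 2.1** *We say that $\Pi_K$ expands at $a$ with remainder $O(\theta(\varepsilon))$ if for each $b\in H$ there exists $z^1$ such that*

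$$\Pi_K(a+\varepsilon b)=\Pi_K(a)+\varepsilon z^1+O(\theta(\varepsilon))\quad\text{as }\varepsilon\downarrow0 .$$

*The remainder $o(\theta(\varepsilon))$ is defined in the same way. No uniformity in $a$ or $b$ is required.*

The largest subspace contained in $N_K(z)$ is $(K-z)^\perp$. It corresponds to the equality constraints.

**Definition 2.2** *The rank $r(z)$ of $K$ at $z$ is the dimension of the span of $N_K(z)$ modulo $(K-z)^\perp$.*

For the sets of [4], Theorem 3.2, $r(z)$ is the number of active inequalities. We consider two ways of allowing infinitely many of them.

**(A)** There is a sequence $(a_i)$ in $N_K(z)$ such that each element of $N_K(z)$ is the sum of an element of $(K-z)^\perp$ and a norm convergent series $\sum\lambda_ia_i$ with $\lambda_i\ge0$.

**(B)** There is a compact set $G$ such that $N_K(z)=(K-z)^\perp+\mathbb R^+G$.

Condition (A) expresses the existence of Lagrange multipliers for a countable system. Condition (B) holds in convex semi-infinite programming, when the index set is compact, the constraints and their gradients are jointly continuous, and Slater's condition is satisfied (see [3]).

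The main result of this section is the following.

**Theorem 2.1** *Assume that $\Pi_K$ expands at every point of $H$ with remainder $o(\varepsilon^\gamma)$. Then:*

*(i) $K$ and each of its normal cones have a nonempty relative interior, and have no strictly increasing infinite sequence of exposed faces;*

*(ii) $r(z)$ is finite at every $z\in K$ where (A) or (B) holds.*

It will follow from a local statement with two exponents.

**Theorem 2.2** *Let $z\in K$, $N:=N_K(z)$, $1<q<2$ and $p:=1/(q-1)$. Assume that $\Pi_K$ expands at $z$ with remainder $O(\varepsilon^q)$, and at each $z+n$, $n\in N\setminus\{0\}$, with remainder $o(\varepsilon^p)$. Then $\operatorname{ri}N\neq\emptyset$, and $N$ has no strictly increasing infinite sequence of exposed faces.*

The idea is that such expansions decide, by a single passage to the limit, whether a direction is tangent to $N$. This is a strong restriction on a convex set. We shall use Baire's theorem that a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.

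**Lemma 2.1** *Let $C$ be a nonempty closed convex subset of a Banach space $X$. Let $\varphi_j:C\times X\to\mathbb R^+$ be continuous functions such that $\varphi_j(y,b)\to0$ if $b\in T_C(y)$, and $\varphi_j(y,b)\to\infty$ otherwise. Then $\operatorname{ri}C\ne\emptyset$, and $C$ has no strictly increasing infinite sequence of exposed faces.*

**Proof** The function $\chi:=\lim\min(1,\varphi_j)$ is $0$ if $b\in T_C(y)$ and $1$ otherwise.

Let $M$ be the closure of the subspace $\mathbb R^+(C-C)$. By Baire's theorem, the integer valued function $\chi(y,b)+\chi(y,-b)$ is constant on a nonempty relatively open subset $U\times V$ of $C\times M$. Its zeros are dense in $C\times M$. Indeed, for $y,y_1,y_2\in C$, $s>0$ and $0<t<1$, it vanishes at

$$\Big((1-t)y+t\,\frac{y_1+y_2}{2},\ s(y_1-y_2)\Big).$$

Hence it vanishes on $U\times V$. For $y\in U$, the convex cone $T_C(y)$ then contains $V-V$, and so equals $M$. Thus $U$ contains no support point of $C$ relative to its closed affine hull. Support points are dense in the relative boundary, by the Bishop-Phelps theorem [15]. Therefore $U\subset\operatorname{ri}C$.

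Now let $\Phi_1\subsetneq\Phi_2\subsetneq\cdots$ be faces exposed by $u_1,u_2,\dots$. Choose $y_0\in\Phi_1$ and $y_j\in\Phi_{j+1}\setminus\Phi_j$ for $j\ge1$. Choose $\beta_j>0$ with $\sum_{j\ge1}\beta_j=1$ and $\sum_{j\geq1}\beta_j\|y_j\|<\infty$. Let $\Phi$ be the closure of $\bigcup\Phi_j$, and set

$$\bar y:=\sum_{j\ge1}\beta_jy_j\in\Phi,\qquad b:=y_0-\bar y .$$

We have $\langle u_j,b\rangle\ge\beta_j\langle u_j,y_0-y_j\rangle>0$, so $\chi(\cdot,b)=1$ on $\bigcup\Phi_j$. On the other hand, for $y\in\Phi$ and $0<t<1$, the point $y':=(1-t)y+t\bar y$ of $\Phi$ satisfies $y'+tb\in C$, so $\chi(y',b)=0$. Both values are taken on dense subsets of $\Phi$, contrary to Baire's theorem. $\square$

**Corollary 2.1** *Let $\omega(\varepsilon)>0$ tend to $0$ with $\varepsilon$. If $\Pi_K$ expands at each point of $K$ with remainder $O(\varepsilon\omega(\varepsilon))$, then the conclusions of Lemma 2.1 hold for $K$.*

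**Proof** For $y\in K$ we have $\operatorname{dist}(y+\varepsilon b,K)=\varepsilon\|z^1-b\|+O(\varepsilon\omega(\varepsilon))$. Hence $z^1=b$ iff $b\in T_K(y)$. Divide this distance by $\varepsilon\sqrt{\omega(\varepsilon)}$ and take $\varepsilon=1/j$ to obtain $\varphi_j$. $\square$

For a normal cone, the role of the distance is played by the displacement of the solution.

**Lemma 2.2** *Let $z\in K$, $N:=N_K(z)$, $n\in N$, $b\in H$, and*

$$\rho(\varepsilon):=\|\Pi_K(z+n+\varepsilon b)-z\| .$$

*(i) If $b\in T_N(n)$, then $\rho(\varepsilon)=o(\varepsilon)$.*

*(ii) Otherwise there exists $d\in T_K(z)\cap n^\perp$ with $\langle b,d\rangle>0$. For any such $d$ and all $\varepsilon,\tau>0$,*

$$\varepsilon\tau\langle b,d\rangle-\|n+\varepsilon b\|\operatorname{dist}(z+\tau d,K)\le\rho(\varepsilon)\,(\tau\|d\|+\varepsilon\|b\|). \tag{2.1}$$

**Proof** We may take $z=0$. The projection is nonexpansive and vanishes on $N$. Hence $\rho(\varepsilon)\le\operatorname{dist}(n+\varepsilon b,N)$, which gives (i).

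The polar of $T_N(n)$ is $T_K(0)\cap n^\perp$, whence the existence of $d$. Put $w:=\Pi_K(n+\varepsilon b)$ and $y:=\Pi_K(\tau d)$, so that $\|y\|\le\tau\|d\|$. From $\langle n+\varepsilon b-w,y-w\rangle\le0$ and $\langle n,w\rangle\le0$ we get

$$\langle n+\varepsilon b,y\rangle\le\langle w,y\rangle+\varepsilon\langle b,w\rangle\le\rho(\varepsilon)(\tau\|d\|+\varepsilon\|b\|).$$

Writing $y=\tau d+(y-\tau d)$ on the left gives (2.1). $\square$

**Proof of Theorem 2.2** For fixed $\varepsilon$, the quotient $\rho(\varepsilon)/\varepsilon^p$ is continuous in $(n,b)\in N\times H$. By Lemma 2.1, it suffices to show that it tends to $0$ if $b\in T_N(n)$, and to $\infty$ otherwise.

Let $b\in T_N(n)$. If $n=0$, then $b\in N$ and $\rho=0$. If $n\neq0$, Lemma 2.2 (i) gives $z^1=0$ in the expansion at $z+n$, so $\rho(\varepsilon)=o(\varepsilon^p)$.

Let $b\notin T_N(n)$, and take $d$ as in Lemma 2.2 (ii). Since $d$ is tangent, the coefficient of the expansion at $z$ in direction $d$ is $d$ itself. Hence

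$$\operatorname{dist}(z+\tau d,K)=O(\tau^q). \tag{2.2}$$

If $n=0$, then (2.1) with $\tau=\varepsilon$ gives $\liminf\rho(\varepsilon)/\varepsilon>0$.

If $n\ne0$, take $\tau=\theta\varepsilon^p$ with $0<\theta<1$. Since $pq=p+1$, for small $\varepsilon$ the left side of (2.1) is at least

$$\varepsilon^{p+1}\big(\theta\langle b,d\rangle-c\,\theta^q\big),$$

with $c$ independent of $\theta$. Fix $\theta$ so small that the bracket is positive. The right side of (2.1) is $O(\varepsilon\rho(\varepsilon))$, so $\rho(\varepsilon)$ is not $o(\varepsilon^p)$. Therefore $z^1\ne0$ in the expansion at $z+n$, and again $\liminf\rho(\varepsilon)/\varepsilon>0$.

As $p>1$, in both cases $\rho(\varepsilon)/\varepsilon^p\to\infty$. $\square$

We need one more known result.

**Proposition 2.1** (Lindenstrauss and Phelps [12]) *In an infinite dimensional reflexive Banach space, a closed bounded convex set with nonempty interior has uncountably many extreme points.*

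**Proof of Theorem 2.1** (i) As $1/(\gamma-1)=\gamma$, we may apply Theorem 2.2 with $p=q=\gamma$. The assertion on $K$ is Corollary 2.1.

(ii) After a translation, replace $H$ by the closed affine hull of $K$. Each normal cone is replaced by its orthogonal projection onto this subspace, which preserves $r(z)$, (A) and (B). Now $(K-z)^\perp=\{0\}$. By (i), $K$ has an interior point $y$, and $N:=N_K(z)$ has an interior point in its closed span $M$.

Under (B), $N$ is a countable union of compact sets. One of them has an interior point in $M$, so $\dim M<\infty$.

Assume (A) and $\dim M=\infty$. As $y$ is interior to $K$, there is $\eta>0$ with $\langle n,z-y\rangle\ge\eta\|n\|$ on $N$. Thus

$$B:=\{n\in N\ ;\ \langle n,z-y\rangle=1\}$$

is closed, bounded and convex, with nonempty interior in a closed affine hyperplane of $M$. Let $e=\sum\lambda_ia_i$ be an extreme point of $B$, and pick $i$ with $\lambda_ia_i\ne0$. Both $\lambda_ia_i$ and $e-\lambda_ia_i$ lie in $N$, so $e$ is a positive multiple of $a_i$. Hence $B$ has countably many extreme points, contrary to Proposition 2.1. $\square$

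**Remark 2.1** Point (ii) needs a hypothesis such as (A) or (B). The cone $\{(x,t)\in\ell^2\times\mathbb R\ ;\ \|x\|\le t\}$ has infinite rank at $0$. Its projection is given, for $x\neq0$, by

$$\tfrac12(t+\|x\|)_+\,(x/\|x\|,1)+\tfrac12(t-\|x\|)_+\,(-x/\|x\|,1),$$

and it expands everywhere with remainder $O(\varepsilon^2)$. In accordance with (i), its normal cones have relative interior points.

## 3 An example where the bound is attained

Let $H:=\ell^2\times\mathbb R$. Choose a linearly independent sequence $(u_i)$ that is dense in the unit sphere of $\ell^2$. Set $a_i:=u_i/i$ and $a_\infty:=0$. For $1<q<2$, define

$$K_q:=\{(x,t)\in H\ ;\ \langle a_i,x\rangle+\|x\|^q\le t,\quad i=1,2,\dots,\infty\}. \tag{3.1}$$

The index set is countable and compact, and Slater's condition holds. The constraints are convex and $C^1$, though not $C^2$ at $x=0$. Their gradients are linearly independent at every point. All of them are active at the origin, where

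$$N_{K_q}(0)=\Big\{\sum_{i\le\infty}\lambda_i(a_i,-1)\ ;\ \lambda_i\ge0,\ \sum\lambda_i<\infty\Big\}.$$

Thus $r(0)=\infty$, and both (A) and (B) hold at $0$.

**Theorem 3.1** *Let $K=K_q$, let $F$ be any $C^\infty$ mapping, and let $z^0$ be an SR solution of (1.2) for $\varepsilon=0$. Then there exists $z^1$ such that $z^\varepsilon=z^0+\varepsilon z^1+O(\varepsilon^s)$, where*

$$s=\begin{cases}2&\text{if }z^0\ne0,\\ q&\text{if }z^0=0\text{ and }F(0,0)=0,\\ 1/(q-1)&\text{if }z^0=0\text{ and }F(0,0)\ne0.\end{cases}$$

*In particular, on $K_\gamma$ the remainder is always $O(\varepsilon^\gamma)$.*

The cone $N_{K_q}(0)$ is a countable union of compact sets and has infinite dimension, so its relative interior is empty. Consequently $o$ cannot be replaced by $O$ in Theorem 2.1, nor, for any $q$, in Theorem 2.2.

We first give a criterion in terms of the graph of $N_K$.

**Lemma 3.1** *Let $z^0$ be an SR solution, $g^0:=(z^0,-F(z^0,0))$, and $1<s\le2$. Assume that a cone $\Gamma\subset H\times H$, not necessarily convex, satisfies*

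$$\operatorname{dist}(g^0+\varepsilon h,\operatorname{gph}N_K)=o(\varepsilon)\quad\text{for each }h\in\Gamma, \tag{3.2}$$

$$\operatorname{dist}(g-g^0,\Gamma)=O(\|g-g^0\|^s)\quad\text{as }g\to g^0\text{ in }\operatorname{gph}N_K. \tag{3.3}$$

*Then $z^\varepsilon=z^0+\varepsilon z^1+O(\varepsilon^s)$ for some $z^1$.*

**Proof** Put $J(z,n):=Az+n$. By SR there is $\kappa$ such that

$$\|g-g'\|\le\kappa\|Jg-Jg'\| \tag{3.4}$$

for all $g,g'\in\operatorname{gph}N_K$ near $g^0$. By (3.2) and a passage to the limit, (3.4) also holds for all $g,g'\in\Gamma$.

The point $g^\varepsilon:=(z^\varepsilon,-F(z^\varepsilon,\varepsilon))$ lies in the graph, and $g^\varepsilon-g^0=O(\varepsilon)$. Taylor's formula gives $J(g^\varepsilon-g^0)=-\varepsilon F'_\varepsilon(z^0,0)+O(\varepsilon^2)$. By (3.3) there are $h_\varepsilon\in\Gamma$ with

$$g^\varepsilon-g^0=\varepsilon h_\varepsilon+O(\varepsilon^s),\qquad Jh_\varepsilon=-F'_\varepsilon(z^0,0)+O(\varepsilon^{s-1}).$$

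Now (3.4) yields $\|h_\varepsilon-h_{\varepsilon'}\|=O(\varepsilon^{s-1})$, uniformly for $0<\varepsilon'\le\varepsilon$. Thus $h_\varepsilon$ has a limit $h$, and $h_\varepsilon=h+O(\varepsilon^{s-1})$. $\square$

**Proof of Theorem 3.1** Set

$$\sigma(x):=\max_i\langle a_i,x\rangle,\qquad\phi(x):=\|x\|^q,\qquad T:=\{(x,t)\ ;\ \sigma(x)\le t\}.$$

We have $0<\sigma(x)\le\|x\|$ for $x\ne0$, and $K$ is the epigraph of $\sigma+\phi$. By the sum rule for subdifferentials, the homeomorphism

$$\Theta\big((x,t),(\xi,-\mu)\big):=\big((x,t+\phi(x)),(\xi+\mu\nabla\phi(x),-\mu)\big)$$

of $H\times H$ maps $\operatorname{gph}N_T$ onto $\operatorname{gph}N_K$. Write $z^0=(x^0,t^0)$, $v:=-F(z^0,0)$ and $g^0:=(z^0,v)$.

*Case $z^0\ne0$.* If $x^0=0$, then $z^0$ is interior to $K$, and Lemma 3.1 applies with $\Gamma=H\times\{0\}$ and $s=2$.

Let $x^0\ne0$. Since $\sigma(x^0)>0$ and $a_i\to0$, near $x^0$ the function $\sigma$ is the maximum of finitely many linear forms. So near $\hat g:=\Theta^{-1}(g^0)$, the graph of $N_T$ is a finite union of sets defined by linear equalities and finitely many linear inequalities. It therefore coincides near $\hat g$ with $\hat g+\Gamma_0$ for some cone $\Gamma_0$. As $\Theta$ is a $C^\infty$ diffeomorphism near $\hat g$, Lemma 3.1 applies with $\Gamma=\Theta'(\hat g)\Gamma_0$ and $s=2$.

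*Case $z^0=0$, $v=0$.* Since $\|\nabla\phi(x)\|=q\|x\|^{q-1}$, both $\Theta(g)$ and $\Theta^{-1}(g)$ are equal to $g+O(\|g\|^q)$. Lemma 3.1 applies with $\Gamma=\operatorname{gph}N_T$ and $s=q$.

*Case $z^0=0$, $v\neq0$.* Here $v=(\xi,-\mu)\in T^-$ with $\mu>0$. Write $z^\varepsilon=(x,t)$. Since $(x,t-\phi(x))\in T$, we have $\langle v,z^\varepsilon\rangle\le-\mu\|x\|^q$.

For small $\varepsilon$, the vector $v^\varepsilon:=-F(z^\varepsilon,\varepsilon)=v+O(\varepsilon)$ is a nonzero normal at $z^\varepsilon$. Hence $t=\sigma(x)+\phi(x)$, and $\|z^\varepsilon\|\le3\|x\|$. As $0\in K$,

$$0\le\langle v^\varepsilon,z^\varepsilon\rangle\le-\mu\|x\|^q+O(\varepsilon)\|x\| .$$

This gives $z^\varepsilon=O(\varepsilon^{1/(q-1)})$, which is the assertion with $z^1=0$. $\square$

## 4 The polyhedric and polyhedral cases

### 4.1 Polyhedric sets : absence of a rate

Recall that $K\subset H$ is *polyhedric* if $R_K(z)\cap n^\perp$ is dense in $T_K(z)\cap n^\perp$ for all $z\in K$ and $n\in N_K(z)$. Then $\Pi_K$ expands everywhere with remainder $o(\varepsilon)$ [9, 13]. Such a set cannot bend as $K_q$ does, and we obtain a stronger conclusion, without (A) or (B).

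**Theorem 4.1** *Let $K$ be a polyhedric subset of a Hilbert space, with infinite rank at some point. Let $\omega(\varepsilon)>0$ be any function tending to $0$ with $\varepsilon$. Then there is a point at which $\Pi_K$ does not expand with remainder $O(\varepsilon\omega(\varepsilon))$.*

**Proof** Assume the contrary. As before, we may suppose that the closed affine hull of $K$ is $H$.

In Lemma 2.2 (ii), polyhedricity allows us to take $d$ in $R_K(z)$. Then (2.1) with $\tau=\varepsilon$ gives $\liminf\rho(\varepsilon)/\varepsilon>0$. In the case of Lemma 2.2 (i), $\rho(\varepsilon)=O(\varepsilon\omega(\varepsilon))$. So Lemma 2.1 applies to the functions $\rho(\varepsilon)/(\varepsilon\sqrt{\omega(\varepsilon)})$, and each normal cone has a relative interior point.

For $y\in K$, put

$$L(y):=N_K(y)^\perp,\qquad\Phi(y):=K\cap(y+L(y)).$$

Then $L(y)$ is the largest subspace of $T_K(y)$, and $r(y)$ is infinite iff $L(y)$ has infinite codimension. If $n\in\operatorname{ri}N_K(y)$, there is $\eta>0$ with

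$$\langle n,d\rangle\le-\eta\operatorname{dist}(d,L(y))\quad\text{for all }d\in T_K(y). \tag{4.1}$$

Thus $\Phi(y)$ is the face of $K$ exposed by $n$.

We claim that if $r(y)=\infty$, there exists $y''\in K$ with $r(y'')=\infty$ and $\Phi(y)\subsetneq\Phi(y'')$. Iterating this claim contradicts Corollary 2.1.

Write $L=L(y)$. The closed convex set

$$B:=\{d\in T_K(y)\cap L^\perp\ ;\ \langle n,d\rangle=-1\}$$

is bounded by (4.1), and nonempty since $K\not\subset y+L$. It therefore has an exposed point $e$ (see [15]), exposed by some $u\in L^\perp$. The vector $n':=u+\langle u,e\rangle n$ satisfies $\langle n',d\rangle=\langle u,d-e\rangle$ on $B$. Hence

$$n'\in N_K(y),\qquad T_K(y)\cap(n')^\perp=L+\mathbb R^+e. \tag{4.2}$$

By polyhedricity at $y$, there is $y'\in K$ with $y'-y\in(L+\mathbb R^+e)\setminus L$. Let $y'':=(y+y')/2$. Then $N_K(y'')=N_K(y)\cap(y'-y)^\perp$. This cone contains $n'$, and $L(y'')\supset L+\mathbb Re$. By polyhedricity at $y''$ and (4.2),

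$$L(y'')\subset T_K(y'')\cap(n')^\perp=\operatorname{cl}\big(R_K(y'')\cap(n')^\perp\big)\subset L+\mathbb Re .$$

So $L(y'')=L+\mathbb Re$ has infinite codimension. Moreover $\Phi(y'')$ contains $\Phi(y)$ and the point $y'\notin\Phi(y)$. This proves the claim. $\square$

### 4.2 A necessary and sufficient condition for constant coefficients

We return to (1.2) in an arbitrary Banach space, and fix the unperturbed mapping $F_0:=F(\cdot,0)$. We call *polyhedron* the intersection of a closed affine subspace with finitely many closed half-spaces.

**Theorem 4.2** *Let $z^0$ be an SR solution of $F_0(z)+N_K(z)\ni0$, and $v:=-F_0(z^0)$. The following statements are equivalent.*

*(i) For all $b,c\in Z'$, the coefficients $z^1(\varepsilon)$ and $z^2(\varepsilon)$ associated with $F(z,\varepsilon)=F_0(z)-\varepsilon b-\varepsilon^2c$ are constant for small $\varepsilon>0$.*

*(ii) There is a polyhedron $P$ such that the graphs of $N_K$ and $N_P$ coincide near $(z^0,v)$.*

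*(iii) For every $C^\infty$ mapping $F$ with $F(\cdot,0)=F_0$ and every $k$, the coefficient $z^k(\varepsilon)$ is constant for small $\varepsilon>0$.*

The main point is that (i) implies (ii). We show that the feasible directions of the solution, and those of the multiplier, form two cones whose radial cones are all closed. This produces a polyhedral norm on a dual space, which forces finite dimension. We begin with three auxiliary results.

A norm is called polyhedral if all finite dimensional sections of its unit ball are polytopes. The next statement is the known isomorphic form of a theorem of Lindenstrauss [11].

**Proposition 4.1** *A dual Banach space with an equivalent polyhedral norm is finite dimensional.*

**Proof** By Fonf [8], every infinite dimensional Banach space with a polyhedral norm contains an isomorphic copy of $c_0$. By Bessaga and Pełczyński [1], a dual space containing $c_0$ contains $\ell^\infty$, and hence $\ell^2$. This copy of $\ell^2$ would inherit a polyhedral norm and contain $c_0$, which is impossible. $\square$

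The following lemma goes back to Klee [10]. We include a proof.

**Lemma 4.1** *A closed convex cone $Q\subset\mathbb R^m$ whose radial cones $Q+\mathbb Ry$, $y\in Q$, are all closed is finitely generated.*

**Proof** We use induction on $m$. If $Q$ contains a line, pass to the quotient by this line. Otherwise let $y\in Q\setminus\{0\}$. The cone $Q+\mathbb Ry$ contains a line. It satisfies the hypothesis, because $Q+\mathbb Ry+\mathbb Ry'=Q+\mathbb R(y+y')$ for $y'\in Q$. So it is finitely generated, and therefore coincides with $Q$ near $y$.

It follows that every $y'\in Q$ near $y$ satisfies $y'\pm ty\in Q$ for small $t$. Such a point lies on no extreme ray other than $\mathbb R^+y$. By compactness of the unit sphere, $Q$ has finitely many extreme rays. $\square$

The last lemma is a standard consequence of Ekeland's principle, in the spirit of the proof of Theorem 4.1 of [4].

**Lemma 4.2** *Let $w\in N_K(y_0)$ and let $Q$ be a closed convex cone. Assume that $y-y_0\in Q$ for all $(y,w')\in\operatorname{gph}N_K$ near $(y_0,w)$. Then $w+u\in N_K(y_0)$ for all small $u\in Q^-$.*

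**Proof** Take $y_0=0$. Since $\langle u,y\rangle\le\|u\|\operatorname{dist}(y,Q)$, it suffices to prove that, for some $\eta>0$,

$$\langle w,y\rangle\le-\eta\operatorname{dist}(y,Q)\quad\text{for all }y\in K.$$

Suppose that $y\in K$ violates this inequality. Then $\alpha:=\operatorname{dist}(y,Q)>0$, and by scaling we may assume that $\|y\|\le\eta$. The point $y$ maximizes $w$ over $K$ up to $\eta\alpha$. The Brøndsted-Rockafellar theorem [15] gives $(y',w')\in\operatorname{gph}N_K$ with $\|y'-y\|\le\alpha/2$ and $\|w'-w\|\le2\eta$. As $y'\notin Q$, this is impossible for small $\eta$. $\square$

**Proof of Theorem 4.2** Take $z^0=0$, and set

$$\mathcal G:=\operatorname{gph}N_K-(0,v),\qquad J(z,n):=Az+n.$$

By SR, $J$ is a bi-Lipschitz bijection from a neighborhood of $0$ in $\mathcal G$ onto a neighborhood of $0$ in $Z'$. Clearly (iii) implies (i).

*(ii) implies (iii).* This is Theorem 3.2 of [4] without the surjectivity condition. Near $0$, the set $\mathcal G$ is a finite union of polyhedral cones, and $J$ is bounded below on the span of each. Hence, near $0$, $S$ is linear on each of finitely many polyhedral cones that cover $Z'$. A polynomial arc stays in one of these cones for small $\varepsilon>0$.

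If $z^1,\dots,z^{k-1}$ are constant, (1.3) thus shows that $\varepsilon^kz^k(\varepsilon)$ is, for small $\varepsilon$, a polynomial of degree at most $k$. Since $z^k(\varepsilon)$ is bounded, it is constant.

*(i) implies (ii).* Define the convex cones

$$C:=\mathbb R^+(K\cap v^\perp),\qquad D:=\mathbb R^+(N_K(0)-v),$$

which satisfy $D\subset C^-$, and put

$$\Gamma:=\{(z,n)\in C\times D\ ;\ \langle n,z\rangle=0\}.$$

We shall use several times the fact that a closed convex absorbing subset of a Banach space is a neighborhood of $0$.

**Step 1 : $J$ is a homeomorphism of $\Gamma$ onto $Z'$.** If $(z,n)\in\Gamma$, then $\varepsilon(z,n)\in\mathcal G$ for small $\varepsilon$. Conversely, suppose that $v+\varepsilon n\in N_K(\varepsilon z)$ for all small $\varepsilon>0$. Testing with $0$ and $2\varepsilon z$ gives $\langle v+\varepsilon n,z\rangle=0$. Hence $\langle v,z\rangle=\langle n,z\rangle=0$ and $v+\varepsilon n\in N_K(0)$, that is, $(z,n)\in\Gamma$.

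By scaling, $J$ is bi-Lipschitz on $\Gamma$. It is onto, since $S(\varepsilon b)=\varepsilon z^1$ for small $\varepsilon$ means that $(z^1,b-Az^1)\in\Gamma$. In particular $\Gamma$ is complete, so $C$ and $D$ are closed.

**Step 2 : all radial cones of $C$ and $D$ are closed.** Apply (i) with $c$ replaced by $c+\frac12F_0''(0)(z^1,z^1)$. By (1.3), for all $b,c$ and small $\varepsilon$,

$$S(\varepsilon b+\varepsilon^2c)=\varepsilon S_1(b)+\varepsilon^2S_2(b,c),$$

for some mappings $S_1,S_2$. Moreover $S_2(b,\cdot)$ is Lipschitz, because $S$ is.

Let $y\in C$ and $h\in R_C(y)$. Then $\varepsilon y+\varepsilon^2h\in K\cap v^\perp$ for small $\varepsilon$, so $S_1(Ay)=y$ and $S_2(Ay,Ah)=h$. By continuity, the last equality holds for all $h\in T_C(y)$. For such $h$ we deduce that $\varepsilon y+\varepsilon^2h\in K\cap v^\perp$ for small $\varepsilon$, so $h\in R_C(y)$.

Similarly, let $n\in D$. Then $S_1(n)=0$, and $S_2(n,h)=0$ for $h\in R_D(n)$, hence for $h\in T_D(n)$. For such $h$ we get $v+\varepsilon n+\varepsilon^2h\in N_K(0)$ for small $\varepsilon$, so $h\in R_D(n)$.

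Lemma 2.1, with $\varphi_j(y,h)=j^2\operatorname{dist}(y+h/j,C)$, now gives $\operatorname{ri}C\ne\emptyset$. Likewise $\operatorname{ri}D\ne\emptyset$. Thus $M:=C-C$ and $W:=D-D$ are closed subspaces.

**Step 3 : $M^\perp\subset D$, and $W=L^\perp$ for a closed subspace $L\subset C$.** Choose a small $\bar y\in\operatorname{ri}C$ with $2\bar y\in K$. The set $(K\cap v^\perp)-\bar y$ is absorbing in $M$, so it is a neighborhood of $0$ in $M$.

An element of $C^-$ that vanishes at a point of $\operatorname{ri}C$ vanishes on $M$. Hence, near $(\bar y,0)$, the set $\Gamma$ coincides with $(\bar y,0)+E$, where

$$E:=M\times(D\cap M^\perp).$$

By Step 1, $J$ maps the convex cone $E$ onto $Z'$, and vanishes on $E$ only at $0$. Given $g\in E$, choose $g'\in E$ with $Jg'=-Jg$. Then $g+g'=0$. So $D\cap M^\perp$ is a closed subspace. The set $N_K(0)-v$ absorbs its elements, and therefore contains one of its balls centered at $0$.

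It follows that $\Gamma\subset\mathcal G$ near $(\bar y,0)$. As $J$ is a homeomorphism of $\Gamma$ onto $Z'$ and is injective on $\mathcal G$ near this point, the two sets coincide there. Lemma 4.2, with $y_0=\bar y$, $w=v$ and $Q=M$, gives $v+u\in N_K(\bar y)$ for small $u\in M^\perp$. Since $\langle v+u,\bar y\rangle=0$, also $v+u\in N_K(0)$. Hence $M^\perp\subset D$.

Now exchange the two variables. Choose a small $\bar n\in\operatorname{ri}D$ with $v+2\bar n\in N_K(0)$, so that $N_K(0)-v$ is a neighborhood of $\bar n$ in $W$. Near $(0,\bar n)$, the set $\Gamma$ coincides with $L\times W$, where

$$L:=\{z\in C\ ;\ \langle n,z\rangle=0\ \text{ for all }n\in W\}.$$

The same argument shows that $L$ is a closed subspace, that $K$ contains a neighborhood of $0$ in $L$, and that $\mathcal G=\Gamma$ near $(0,\bar n)$. Lemma 4.2, with $y_0=0$, $w=v+\bar n$ and $Q=L$, gives $L^\perp\subset W$. The reverse inclusion follows from the definition of $L$.

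**Step 4 : $M/L$ is finite dimensional.** Its dual is $Y:=L^\perp/M^\perp$. Let $\hat D$ be the image of $D$ in $Y$. By Steps 2 and 3, $\hat D$ and its radial cones are closed, and $\hat D$ has an interior point $e$. Since $\bar y\in\operatorname{ri}C$, there is $\eta>0$ with

$$\eta\|n\|_Y\le-\langle n,\bar y\rangle\quad\text{for all }n\in\hat D.$$

If $e\pm n\in\hat D$, adding the two corresponding inequalities gives $\eta\|n\|_Y\le-\langle e,\bar y\rangle$. So $(\hat D-e)\cap(e-\hat D)$ is bounded, and it is the unit ball of an equivalent norm on $Y$.

By Lemma 4.1, the intersection of $\hat D$ with any finite dimensional subspace containing $e$ is polyhedral. Hence this norm is polyhedral, and Proposition 4.1 gives $\dim Y<\infty$.

**Step 5 : conclusion.** By Lemma 4.1, $C$ is the sum of $L$ and a finitely generated cone, and $D$ is the sum of $M^\perp$ and a finitely generated cone. In particular $C$ is a polyhedron.

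The convex set $K\cap v^\perp$ contains a neighborhood of $0$ in $L$ and a positive multiple of each generator. It is therefore a neighborhood of $0$ in $C$. Likewise $N_K(0)-v$ is a neighborhood of $0$ in $D$. Thus $\Gamma\subset\mathcal G$ near $0$, and as in Step 3 the two sets coincide near $0$.

Lemma 4.2, with $y_0=0$, $w=v$ and $Q=C$, gives $C^-\subset D$. Hence $D=C^-$ and $\Gamma=\operatorname{gph}N_C$. Since $v\in M^\perp$, this graph is invariant under translation by $(0,v)$. So (ii) holds with $P=C$. $\square$

**Remark 4.1** The second coefficient cannot be omitted from (i). If $K$ is any closed convex cone of a Hilbert space, $F_0(z)=z$ and $z^0=0$, then $z^1(\varepsilon)=\Pi_K(b)$ for all $\varepsilon>0$.
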